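# An Inverted Page Curve for Non-Hermitian Free Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biorthogonal entanglement entropy of a bulk eigenstate of a Ginibre Hamiltonian stays of order one as the system grows. We prove that this suppression does not extend to free fermions with a complex Ginibre hopping matrix. Take $N$ modes, $k$ particles and a subsystem of $n$ modes, and put $m=\min(n,N-n,k,N-k)$. When $m$ is proportional to $N$, the entropy $-\mathrm{Tr}\,\rho_A\log|\rho_A|$ of a typical eigenstate is $-\frac{m(N-m)}{2N}\log N$ to leading order. It is negative, self-averaging, and larger in modulus than any volume law. With high probability, the same expression is a leading-order lower bound on the real part of the entropy of all $2^N$ eigenstates at once. We also determine the moduli of the single-particle entanglement spectrum on a logarithmic scale, and the mean half-system entropy for every Lipschitz occupation profile.

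---

***Introduction.***— Non-Hermitian Hamiltonians describe open and post-selected quantum systems. Their left and right eigenvectors can be nearly orthogonal, and this has a strong effect on entanglement. A typical eigenstate of a chaotic Hermitian system is almost maximally entangled [1]. Cipolloni and Kudler-Flam [2] took the whole Hamiltonian to be a Ginibre matrix and found a flat Page curve. At an eigenvalue $z$ in the unit disc the mean entropy is $\frac12[1-\gamma-\log(1-|z|^2)]$, where $\gamma$ is Euler's constant, and the fluctuations are of the same order. They observed a similar plateau in the quartic non-Hermitian Sachdev-Ye-Kitaev (nSYK) model, and left non-interacting fermions as an open direction. Other entropy measures for such eigenstates were compared in [3].

In Hermitian systems, removing the interactions changes only the coefficient of the volume law [4–6]. One might therefore hope that the flat curve also survives. This Letter shows that it does not, and determines by how much it fails.

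We study the number-conserving quadratic nSYK model
$$H=\sum_{a,b=1}^N G_{ab}\,c_a^\dagger c_b ,\tag{1}$$
where the $G_{ab}$ are independent standard complex Gaussians, $\mathbb E|G_{ab}|^2=1$. Label the eigenvalues $\lambda_1,\dots,\lambda_N$ of $G$ in a uniformly random order. Let $V$ have unit right eigenvectors $R_i$ as its columns, and let $L_i$ be the rows of $V^{-1}$.

The eigenstates of $H$ are indexed by the sets $I\subset[N]=\{1,\dots,N\}$ of occupied levels. They are $|R_I\rangle=\bigwedge_{i\in I}R_i$ and $\langle L_I|=\bigwedge_{i\in I}L_i$, with particle number $k=|I|$ and almost surely distinct energies $\sum_{i\in I}\lambda_i$. Let $A$ be the first $n$ modes and $B$ the rest. We use the entropy introduced in [7] and adopted in [2],
$$S_n(I)=-\sum_{\xi\in\mathrm{Spec}\,\rho_A}\xi\log|\xi|,\qquad \rho_A=\mathrm{Tr}_B|R_I\rangle\langle L_I| .\tag{2}$$
Throughout,
$$m=\min(n,N-n,k,N-k),\qquad p(r)=\frac{r(N-r)}{2N}\log N .\tag{3}$$
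Our main result, Theorem 2, has two halves. Up to errors $o(N\log N)$, a typical eigenstate has $S_n(I)=-p(m)$, and no eigenstate has an entropy of larger modulus.

Negative biorthogonal entropies are known for ground states of particular lattice models. They occur at non-unitary critical points [7, 8], at exceptional points [9], and with strongly overlapping edge states [10]. The last two works trace them to large eigenvalues of a truncated projector, which is also the mechanism here, although we need no tuning. Our random-matrix starting point is the Schur recursion of Chalker and Mehlig [11] and the product formula of Bourgade and Dubach [12]. Those results, like [13, 14], concern a bounded number of eigenvectors, whereas (2) depends on a positive fraction of them jointly.

Below, $N\ge16$ and $C$ denotes absolute constants. We write $x^\pm=\max(\pm x,0)$ and $\log^+x=(\log x)^+$. The operator norm $\|\wedge^rX\|$ is the product of the $r$ largest singular values of $X$, and $X^A$ is the upper left $n\times n$ block of $X$.

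***Structure of the Correlation Matrix.***— It helps to begin with Hermitian hopping. The occupied levels then define an orthogonal projector. Its restriction to $A$ has eigenvalues in $[0,1]$, and each contributes a binary entropy. At $n=k=N/2$ the total is $(\log2-\frac12)N$ to leading order [4, 5].

For (1) the projector
$$P_I=\sum_{i\in I}R_iL_i$$
is oblique. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $P_I^A$, in order of decreasing modulus. The eigenvalues of $\rho_A$ are still the numbers $\prod_{a\in\alpha}\nu_a\prod_{a\notin\alpha}(1-\nu_a)$ with $\alpha\subset[n]$ [8, 15].

We recall the reason. For an $n\times n$ matrix $M$, put $\Gamma(M)=\bigoplus_r\wedge^rM$. Then $\mathrm{Tr}\,\rho_A\Gamma(M)=\det(1-P_I^A+P_I^AM)$. The operators $\Gamma(M)$ span the number-conserving operators, so
$$\rho_A=\det(1-P_I^A)\,\Gamma\big((1-P_I^A)^{-1}P_I^A\big),$$
understood by continuity when the inverse does not exist. It follows that
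$$S_n(I)=\sum_{a=1}^nh(\nu_a),\qquad h(\nu)=-\nu\log|\nu|-(1-\nu)\log|1-\nu| .\tag{4}$$

Two symmetries let us restrict to $n,k\le N/2$. First, $h(\nu)=h(1-\nu)$ gives $S_n(I)=S_n(I^c)$. Second, $\rho_A$ and $\rho_B$ have the same nonzero eigenvalues, and reversing the order of the modes preserves the law of $G$. Thus $n\mapsto N-n$ preserves the joint law of the $\lambda_i$ and all the entropies.

The function $h$ is continuous, and $h(\nu)+\log|\nu|=(\nu-1)\log|1-1/\nu|$ is bounded for $|\nu|\geq2$. Hence
$$\Big|S_n(I)+\sum_{a}\log^+|\nu_a|\Big|\le Cn .\tag{5}$$

We compare the $\nu_a$ with the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $P_I$. Since $P_I$ has rank $k$ and fixes a $k$-dimensional subspace, $\sigma_1,\dots,\sigma_k\ge1$ and the others vanish. At most $\min(k,N-k)$ of them exceed $1$. Define
$$\Sigma_r(I)=\sum_{j\le r}\log^+\sigma_j,\qquad \Delta_t(n,I)=\sum_{j\le n}\log^+(t\sigma_j)-\sum_{a\le n}\log^+|t\nu_a| .$$

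**Proposition 1.** *For each $t\in(0,1]$ we have $\Delta_t\ge0$ and $\mathbb E\max_{I,\,n\le N/2}\Delta_t(n,I)\le CN$.*

Together with (5), the case $t=1$ gives
$$\mathbb E\max_{I,\,n\le N/2}\big|S_n(I)+\Sigma_n(I)\big|\le CN .\tag{6}$$

**Proposition 2.** *(a) There is a random variable $Y\ge0$ with $\mathbb EY\le CN\log\log N$ such that $\Sigma_r(I)\le p(r)+Y$ for all $I$ and all $r\le N/2$.*

*(b) If $1\le r\le k\le N/2$ and $I$ is a uniformly random set of $k$ levels, then*
$$\mathbb E\,|\Sigma_r(I)-p(r)|\le CN(\log N)^{3/4}.$$

Both propositions are proved in the Supplemental Materials. The main difficulty is the lower bound on $\Sigma_r$ for $r<k$. The terms $R_iL_i$ are large but sum to the identity, so we must exclude similar cancellations in a partial sum. We do this by exchanging the last $r$ columns of $P_I$, in the Schur basis, for $r$ eigenvectors, one at a time. Each column is a rational function of one eigenvalue, and potential theory compares its size with that of its residues.

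***Entanglement Spectrum.***— The two propositions locate the $\nu_a$.

**Theorem 1.** *Let $n,k\le N/2$ and let $I$ be a uniformly random set of $k$ levels. For $1\le r\le m$, let $r_*$ be the number of $a$ with $|\nu_a|>N^{1/2-r/N}$. Then*
$$\mathbb E\,(r_*-r)^2\le CN^2(\log N)^{-1/4}.$$
*In particular, if $0<x<\liminf m/N$, then $\log|\nu_{\lfloor xN\rfloor}|/\log N\to\frac12-x$ in probability.*

*Proof.* Put $t=N^{r/N-1/2}$. Weyl's inequality gives $\prod_{a\le r_*}|\nu_a|\le\prod_{j\le r_*}\sigma_j$. With Proposition 2(a), we obtain
$$\Sigma_r+r\log t-\Delta_t\ \le\ \sum_a\log^+|t\nu_a|\ \le\ p(r_*)+r_*\log t+Y .$$
For every $y$ we have $p(y)+y\log t=\frac{\log N}{2N}\big(r^2-(y-r)^2\big)$. Therefore
$$\frac{\log N}{2N}(r_*-r)^2\le Y+\Delta_t+p(r)-\Sigma_r .$$
Taking expectations proves the bound. The last claim follows by using it at $r=\lfloor(x\pm\epsilon)N\rfloor$. ∎

The logarithms $\log|\nu_a|$ with $a\le m$ are thus spread evenly over a window of length $(m/N)\log N$. The remaining $n-m$ eigenvalues vanish.

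***Page Curve.***— We can now state the main result.

**Theorem 2.** *(a) Simultaneously for all eigenstates and all $n$,*
$$\mathbb E\max_{n,I}\big(|S_n(I)|-p(m)\big)^+\le CN\log\log N .$$

*(b) For any $n$ and $k$, a uniformly random $k$-particle eigenstate satisfies*
$$\mathbb E\,\Big|S_n(I)+\frac{m(N-m)}{2N}\log N\Big|\le CN(\log N)^{3/4}.\tag{7}$$

*(c) Fix $\delta>0$, and let $N\to\infty$ with $\delta N\le k\le(1-\delta)N$ and $m\ge N^\delta$. For a uniformly random $k$-particle eigenstate,*
$$\frac{S_n(I)}{\frac12m(1-m/N)\log m}\to-1\quad\text{in probability.}$$

*Proof.* By symmetry assume $n,k\le N/2$, so that $\Sigma_n=\Sigma_m$. If $m=0$, the entropy vanishes. Otherwise (a) follows from (6) and Proposition 2(a), and (b) from (6) and Proposition 2(b).

For (c), pass to a subsequence along which $n/N$ converges. A positive limit is covered by (b). The case $n=o(N)$ is treated in Section V of the Supplemental Materials. ∎

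At half filling the Page curve is a parabola below the axis, with minimum $-\frac18N\log N$. At filling $k/N<\frac12$ it follows the same parabola until $n=k$, is constant until $n=N-k$, and then rejoins the parabola. In the regime of (c) the fluctuations are negligible compared with the mean size, unlike those found in [2].

***Energy Dependence.***— Uniformly random eigenstates correspond to infinite temperature. At the central cut we can treat other occupation rules, including Fermi-Dirac weights in $\mathrm{Re}\,\lambda_i/\sqrt N$.

**Theorem 3.** *Let $f:\mathbb C\to[0,1]$ be Lipschitz. Given $G$, occupy each level $i$ independently with probability $f(\lambda_i/\sqrt N)$. Then*
$$\mathbb E\,S_{\lfloor N/2\rfloor}(I)=-\frac{N\log N}{2\pi}\int_{|z|<1}f(1-f)\,d^2z+O_f(N).\tag{8}$$
*For the Fermi sea $I=\{i:\mathrm{Re}\,\lambda_i<0\}$, we have $\mathbb E|S_n(I)|\le CN$ for every $n$.*

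*Proof.* At most $\lfloor N/2\rfloor$ singular values of $P_I$ exceed $1$. By Jacobi's identity for complementary minors,
$$\Sigma_{\lfloor N/2\rfloor}(I)=\log\big(\|R_I\|\,\|L_I\|\big)=\log\frac{\|R_I\|\,\|R_{I^c}\|}{\|R_{[N]}\|}.$$
Let $w(z)=\mathbb E\log(1+\mathsf e/|z|^2)$, where $\mathsf e$ is exponential with mean one. The volume $\|R_J\|$ is a product of successive distances from a vector to the span of the previous ones. By the product formula (S4), its logarithm has conditional mean $-\frac12\sum_{\{i,j\}\subset J}w(\lambda_i-\lambda_j)$ given the eigenvalues. For both occupation rules we therefore have
$$\mathbb E\big[\Sigma_{\lfloor N/2\rfloor}(I)\,\big|\,\lambda,I\big]=\frac12\sum_{i\in I,\ j\notin I}w(\lambda_i-\lambda_j).\tag{9}$$

Lemma 2 below turns the mean of (9) into
$$\frac1{2\pi^2}\iint_{|z|,|z'|<\sqrt N} f\Big(\frac z{\sqrt N}\Big)\Big[1-f\Big(\frac{z'}{\sqrt N}\Big)\Big]w(z-z')\,d^2z\,d^2z'+O(N).$$
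Since $w(z)\le|z|^{-2}$, replacing $z'$ by $z$ inside $f$ costs $O_f(N)$. Now (S6) and (6) give (8).

For the Fermi sea, $f$ is the indicator of a half-plane. By scaling, the double integral is at most $N\iint|z-z'|^{-2}$, taken over opposite halves of the unit disc, and this last integral is finite. Use $0\le\Sigma_n\le\Sigma_{\lfloor N/2\rfloor}$, (6), and the symmetry in $n$. ∎

The superextensive term thus comes from those parts of the spectrum where occupied and empty levels are interspersed.

***Discussion.***— The flat Page curve of [2] cannot be extended to the quadratic model (1). There the entropy is not even bounded by a multiple of the logarithm of the Hilbert space dimension. The correct leading-order bound is $p(m)$, and typical eigenstates attain it when $m$ is proportional to $N$. This does not conflict with the findings of [2] for interacting models.

Our results are asymptotic, and the relative error in (7) decays only as $(\log N)^{-1/4}$. We have not determined the term of order $N$, nor the entropy of subsystems smaller than every power of $N$. The proofs use Gaussian, number-conserving hopping, so general i.i.d. entries and the Majorana model [16] are not covered. It would be interesting to know how strong an interaction must be to restore the flat curve.

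## References

1. D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).
2. G. Cipolloni and J. Kudler-Flam, Phys. Rev. Lett. **130**, 010401 (2023), arXiv:2206.12438.
3. Z. Chen, R. Meyer, and Z.-Y. Xian, arXiv:2508.09261.
4. C. Liu, X. Chen, and L. Balents, Phys. Rev. B **97**, 245126 (2018).
5. P. Łydżba, M. Rigol, and L. Vidmar, Phys. Rev. Lett. **125**, 180604 (2020).
6. E. Bianchi, L. Hackl, and M. Kieburg, Phys. Rev. B **103**, L241118 (2021).
7. Y.-T. Tu, Y.-C. Tzeng, and P.-Y. Chang, SciPost Phys. **12**, 194 (2022).
8. P.-Y. Chang, J.-S. You, X. Wen, and S. Ryu, Phys. Rev. Research **2**, 033069 (2020).
9. C. H. Lee, Phys. Rev. Lett. **128**, 010402 (2022).
10. W.-T. Xue and C. H. Lee, arXiv:2403.03259.
11. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
12. P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020), arXiv:1801.01219.
13. Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).
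14. N. Crawford and R. Rosenthal, arXiv:1805.08993.
15. L. Herviou, N. Regnault, and J. H. Bardarson, SciPost Phys. **7**, 069 (2019).
16. A. M. García-García, L. Sá, and J. J. M. Verbaarschot, Phys. Rev. X **12**, 021040 (2022).
17. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
18. J. Ginibre, J. Math. Phys. **6**, 440 (1965).
19. T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. **38**, 2023 (2010).

---

# Supplemental Materials

## I. Corners of a Randomly Rotated Matrix

We use the Carbery–Wright inequality [17]. A nonzero real polynomial $Q$ of degree at most $d$ in independent Gaussians satisfies $\mathbb P(|Q|\le\epsilon\,\mathbb E|Q|)\le Cd\,\epsilon^{1/d}$.

**Lemma 1.** *Let $W$ be a fixed invertible $N\times N$ matrix and $U$ a Haar unitary. Then*
$$Z=\frac{\|\wedge^nW\|_{\rm HS}}{\binom Nn\,|\det(U^\dagger WU)^A|}\qquad\text{satisfies}\qquad \mathbb EZ^{1/8}\le C^n .$$

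*Proof.* Let $X$ be an $N\times n$ standard complex Gaussian matrix, and put $q=\det X^\dagger WX$. The determinant in $Z$ has the law of $q/\det X^\dagger X$.

By Cauchy–Binet, $q=\sum_{J,J'}W_{JJ'}\overline{X_J}X_{J'}$, where the subscripts denote $n\times n$ minors. Each pair $(J,J')$ contributes $(n!)^2$ monomials in $X,\overline X$ with coefficients $\pm W_{JJ'}$, and all these monomials are distinct. Expand $q$ in monic complex Hermite polynomials, which are orthogonal and have norm at least one. The top-degree coefficients are unchanged, so
$$Q_0:=\mathbb E|q|^2\ge(n!)^2\|\wedge^nW\|_{\rm HS}^2 .$$

Let $Q_j$ be the conditional mean of $|q|^2$ given the first $j$ columns of $X$. Given the first $j-1$ columns, $Q_j$ is a nonnegative polynomial of degree at most four in column $j$, with mean $Q_{j-1}$. By Carbery–Wright, the conditional mean of $(Q_{j-1}/Q_j)^{1/8}$ is at most $C$. Hence $\mathbb E(Q_0/|q|^2)^{1/8}\le C^n$.

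Finally,
$$Z\le\frac{Q_0^{1/2}}{|q|}\cdot\frac{\det X^\dagger X}{n!\binom Nn},$$
and the last factor has mean one. Cauchy–Schwarz completes the proof. ∎

*Proof of Proposition 1.* Weyl's inequalities $\prod_{a\le r}|\nu_a|\le\prod_{j\le r}\sigma_j$ give $\Delta_t\ge0$.

Put $W=1+tP_I$. It acts as $1$ on the kernel of $P_I$ and as $1+t$ on its range, and one of these spaces has dimension at least $N/2$. So for $j\le N/2$,
$$\sigma_j(W)\ge\max(1,t\sigma_j-1)\ge\tfrac12\max(1,t\sigma_j).\tag{S1}$$
Also $|\det W^A|\le2^n\prod_a\max(1,|t\nu_a|)$.

Conjugating $G$ by an independent Haar unitary does not change its law. After this conjugation, the two bounds give $\Delta_t\le\log Z+CN$. Lemma 1, applied conditionally on $G$, yields $\mathbb Ee^{\Delta_t(n,I)/8}\le C^N$. By Jensen's inequality,
$$\mathbb E\max\Delta_t\le8\log\big(N2^NC^N\big)\le CN .\qquad∎$$

## II. Estimates for the Ginibre Ensemble

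The density of $(\lambda_1,\dots,\lambda_j)$ is $\frac{(N-j)!}{N!}\det[K(\lambda_a,\lambda_b)]_{a,b\le j}$ [18]. Here $K$ is the kernel of an orthogonal projection of rank $N$. Its diagonal is $K(z,z)=\pi^{-1}\mathbb P(\gamma_N>|z|^2)$, where $\gamma_N$ is a Gamma variable of shape $N$. Since $K$ is positive semidefinite, the conditional density of $\lambda_j$ given $\lambda_1,\dots,\lambda_{j-1}$ is at most
$$\frac{K(z,z)}{N-j+1}\le\frac1{\pi(N-j+1)} .\tag{S2}$$
Let $\varrho(z)=K(z,z)/N$, and let $\varrho_0$ be the uniform probability density on $\mathbb D_N=\{|z|<\sqrt N\}$. Then $\|\varrho-\varrho_0\|_1=\mathbb E|\gamma_N-N|/N\le N^{-1/2}$.

Give the $R_i$ independent uniform phases and orthonormalize them in order. In this Schur basis, $G$ becomes an upper triangular matrix $T$ with diagonal $\lambda_1,\dots,\lambda_N$. The entries above the diagonal are independent standard complex Gaussians, independent of the eigenvalues [11, 12]. Let $g_j=(T_{aj})_{a<j}$, and let $L_i^{<j}$ consist of the first $j-1$ coordinates of $L_i$. The equation $L_iT=\lambda_iL_i$ reads
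$$L_i(j)=\frac{L_i^{<j}g_j}{\lambda_i-\lambda_j},\qquad j>i.\tag{S3}$$

For $i\notin J$, define
$$D(i,J)=\frac1{\mathrm{dist}(R_i,\mathrm{span}\{R_j:j\in J\})}.$$
This is the norm of $L_i$ restricted to the span of $R_i$ and the $R_j$ with $j\in J$. Relabel so that $i$ comes first and $J$ next, and apply (S3) repeatedly. As in [12, Theorem 2.2], conditionally on all eigenvalues,
$$D(i,J)^2\overset{d}{=}\prod_{j\in J}\Big(1+\frac{\mathsf e_j}{|\lambda_i-\lambda_j|^2}\Big),\tag{S4}$$
with independent mean-one exponentials $\mathsf e_j$.

**Lemma 2.** *For measurable $\varphi:\mathbb C^2\to[0,1]$,*
$$\mathbb E\sum_{i\ne j}\varphi(\lambda_i,\lambda_j)\,w(\lambda_i-\lambda_j)=\frac1{\pi^2}\iint_{\mathbb D_N^2}\varphi(z,z')\,w(z-z')\,d^2z\,d^2z'+O(N).\tag{S5}$$
*If $z\in\mathbb D_N$ is at distance $\eta\sqrt N$ from the boundary, then*
$$\frac1\pi\int_{\mathbb D_N}w(z-z')\,d^2z'=\log N+O\big(1+\log(1/\eta)\big).\tag{S6}$$

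*Proof.* The function $w\ge0$ is locally integrable, and $w(z)=|z|^{-2}+O(|z|^{-4})$ at infinity. Comparing $\mathbb D_N$ with the discs of radii $\eta\sqrt N$ and $2\sqrt N$ about $z$ gives (S6).

The two-point function is $K(z,z)K(z',z')-|K(z,z')|^2$. Its second term contributes $O(N)$ to (S5). Indeed, for $|z-z'|\le1$ use $|K(z,z')|^2\le K(z,z)/\pi$, and elsewhere use $w\le1$ and $\iint|K|^2=N$.

In the first term, replace $\varrho$ by $\varrho_0$ in each variable. Both $N\varrho*w$ and $N\varrho_0*w$ are bounded by $C\log N$, so the replacement costs $O(\sqrt N\log N)$. ∎

**Lemma 3.** *For fixed $i\notin J$, the variable $\theta=N^{-|J|/(2N)}D(i,J)$ satisfies $\mathbb E\theta\le C$ and $\mathbb E|\log\theta|\le C$.*

*Proof.* By (S4), $\mathbb E[D\,|\,\lambda]=\prod_{j\in J}\big(1+\phi(\lambda_i-\lambda_j)\big)$, where
$$0\le\phi(z)=\mathbb E\sqrt{1+\mathsf e/|z|^2}-1\le\min\big(|z|^{-1},\tfrac12|z|^{-2}\big).$$
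Splitting the integral at $|z-z'|=\sqrt N$ gives
$$\int\phi(z-z')K(z',z')\,d^2z'\le\Theta:=\tfrac12\log N+3 .$$
Expand the product and use (S2) with exchangeability:
$$\mathbb ED\le\sum_{l}\binom{|J|}{l}\frac{\Theta^l}{(N-1)\cdots(N-l)}\le\exp\frac{|J|\,\Theta}{N-1}\le CN^{|J|/(2N)}.$$

Lemma 2 with $\varphi=1$ gives $\mathbb Ew(\lambda_1-\lambda_2)=(\log N+O(1))/N$. By (S4), $\mathbb E\log\theta=O(1)$. Now use $|\log\theta|\le2\theta-\log\theta$. ∎

For nonempty $J\subset[N]$, let $\mu_J=|J|^{-1}\sum_{j\in J}\delta_{\lambda_j}$.

**Lemma 4.** *Let $1\le b\le N^{1/4}$. Let $\chi$ be a probability density that is bounded by $1/(\pi b^2)$ and supported in $|z|\le2b$. For fixed $J$,*
$$\mathbb E\|\mu_J*\chi-\varrho*\chi\|_2^2\le\frac1{\pi b^2|J|},\qquad \mathbb E\|\mu_J*\chi-\varrho_0\|_1^2\le\frac{CN}{b^2|J|}.$$

*Proof.* For $\varphi\ge0$, (S2) gives $\mathrm{Cov}(\varphi(\lambda_1),\varphi(\lambda_2))\le(\mathbb E\varphi(\lambda_1))^2/(N-1)$. Hence $\mathrm{Var}\int\varphi\,d\mu_J\le\mathbb E[\varphi(\lambda_1)^2]/|J|$. Take $\varphi=\chi(z-\cdot)$ and integrate over $z$ to get the first bound.

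For the second, note that
$$\|\mu_J*\chi-\varrho_0\|_1=2\int_{\mathbb D_N}(\varrho_0-\mu_J*\chi)^+\le2\|\varrho_0-\varrho*\chi\|_1+2\sqrt{\pi N}\,\|\mu_J*\chi-\varrho*\chi\|_2 ,$$
and that $\|\varrho_0-\varrho*\chi\|_1\le Cb/\sqrt N\le C/b$. ∎

## III. A Bound for All Eigenstates

*Proof of Proposition 2(a).* Let $s_1\ge\dots\ge s_N$ be the singular values of $V$. Put
$$y_j=\log s_j+\frac j{2N}\log N,\qquad Y=\sum_j|y_j| .$$
The projector $P_I$ is $V$ times a coordinate projector times $V^{-1}$. So for $r\le\min(k,N/2)$,
$$\Sigma_r(I)=\log\|\wedge^rP_I\|\le\sum_{j\le r}\log\frac{s_j}{s_{N+1-j}}\le p(r)+Y .$$
The bound persists for $k<r\le N/2$, since there $\Sigma_r$ is constant and $p$ increases.

It remains to bound $\mathbb EY$. Since $|\det V|^{-1}=\prod_jD(j,[j-1])$, Lemma 3 gives $\mathbb E\sum_jy_j=O(N)$.

For the negative parts we use a trace-norm variant of the negative second moment identity of [19]. Let $j\le l\le N$, and let $V_l$ consist of the first $l$ columns of $V$. The rows of its pseudo-inverse have norms $D(i,[l]\setminus\{i\})$, and a trace norm is at most the sum of the row norms. By interlacing,
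$$\frac{l-j+1}{s_j}\le\sum_{a=j}^l\frac1{s_a(V_l)}\le\sum_{i\le l}D(i,[l]\setminus\{i\}).$$
Choose $l=\min(N,j+\lfloor N/\log N\rfloor)$. Lemma 3 then gives
$$\mathbb Ee^{-y_j}\le C\max\Big(\log N,\frac N{N-j+1}\Big).$$
Since $\mathbb Ey_j^-\le\log(1+\mathbb Ee^{-y_j})$, we get $\sum_j\mathbb Ey_j^-\le CN\log\log N$. Finally, $Y=\sum_jy_j+2\sum_jy_j^-$. ∎

## IV. Exchanging Columns for Eigenvectors

Let $\chi_b$ be the uniform probability density on $|z|<b$. The next lemma is deterministic. It says that the logarithm of a rational function varies slowly on average, and that near a pole it is not much smaller than the logarithm of the residue.

**Lemma 5.** *Let $z_1,\dots,z_k$ be distinct points, and let $v_1,\dots,v_k$ be nonzero vectors in a finite-dimensional Hilbert space. Put*
$$F(z)=\sum_i\frac{v_i}{z_i-z},\qquad u=\tfrac12\log(1+\|F\|^2),\qquad \Lambda=\log\Big(1+\sum_i\|v_i\|\Big),$$
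*and $\psi=\min(u,\Lambda)$. Then*
$$\int_{\mathbb C}|\nabla\psi|^2\le2\pi k\Lambda,\tag{S7}$$
$$\psi*\chi_1(z_i)\ge\log^+\|v_i\|-\frac12-2\sum_{l\ne i}\log^+\frac4{|z_i-z_l|}.\tag{S8}$$

*Proof.* The function $\tilde u=u+\sum_l\log|z-z_l|$ is the logarithm of the norm of $(1,F(z))\prod_l(z-z_l)$. This is a vector polynomial of degree $k$ without zeros. So $\tilde u$ is smooth and subharmonic, and $\int\nabla^2\tilde u=2\pi k$.

The Lipschitz function $\Lambda-\psi$ takes values in $[0,\Lambda]$ and vanishes near the poles. Also $|\nabla u|=O(|z|^{-3})$ at infinity. Integration by parts gives
$$\int|\nabla\psi|^2=\int(\Lambda-\psi)\,\nabla^2\tilde u\le2\pi k\Lambda .$$

The mean of $\log|z-z_l|$ over the unit disc about $z_i$ is at most $\log^+|z_i-z_l|$. Moreover $\tilde u(z_i)=\log\|v_i\|+\sum_{l\ne i}\log|z_i-z_l|$. The sub-mean inequality for $\tilde u$ therefore gives
$$u*\chi_1(z_i)\ge\log\|v_i\|-\sum_{l\ne i}\log^+\frac1{|z_i-z_l|}.$$
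Since $u\ge0$, we may replace $\log\|v_i\|$ by $\log^+\|v_i\|$.

Finally, $u-\psi\le\sum_l\log^+(1/|z-z_l|)$. The mean of the $l$th term over the same disc is at most $\frac12$, and it vanishes if $|z_i-z_l|\ge2$. This proves (S8). ∎

*Proof of Proposition 2(b).* The labelling is random, so we may take $I=[k]$. By part (a), $|\Sigma_r-p(r)|\le2Y+p(r)-\Sigma_r$. It is therefore enough to prove
$$\mathbb E\Sigma_r\ge p(r)-CN(\log N)^{3/4}.\tag{S9}$$

**Step 1: the interpolation.** We replace columns one at a time, in the manner of Lindeberg. Work in the Schur basis. For a list of columns $X$, put $\Phi(X)=\frac12\log\det(1+X^\dagger X)$. Appending a column $x$ gives
$$\Phi(X,x)-\Phi(X)=\tfrac12\log(1+\|Mx\|^2),\qquad M=(1+XX^\dagger)^{-1/2}.\tag{S10}$$

For $N-r<j\le N$, let $x_j$ be $N^{(N-j)/(2N)}$ times the $j$th column of $P_I$. All these $j$ exceed $k$. Let $i_1,\dots,i_k$ be a uniformly random ordering of $[k]$, independent of $T$. For $0\le a\le r$, define
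$$\Phi_a=\Phi\big(x_{N-r+1},\dots,x_{N-a},\ \sqrt NR_{i_1},\dots,\sqrt NR_{i_a}\big).$$

The scale factors in the $x_j$ are at least one, and so are $\sigma_1,\dots,\sigma_r$. Pulling the scale factors out of the determinant gives
$$\Phi_0\le\frac{r(r-1)}{4N}\log N+\frac12\sum_{j\le r}\log(1+\sigma_j^2)\le\frac{r(r-1)}{4N}\log N+\Sigma_r+r .$$
At the other end, Lemma 3 gives
$$\mathbb E\Phi_r\ge\frac r2\log N+\mathbb E\log\|R_{i_1}\wedge\dots\wedge R_{i_r}\|\ge\frac r2\log N-\frac{r(r-1)}{4N}\log N-Cr .$$
Combining the two,
$$\mathbb E\Sigma_r\ge p(r)-Cr-\sum_{a=0}^{r-1}\mathbb E(\Phi_{a+1}-\Phi_a).\tag{S11}$$

**Step 2: one exchange.** Fix $a<r$ and put $j=N-a$. Let $\mathcal G$ be the σ-field generated by the first $j-1$ columns of $T$ and by $i_1,\dots,i_a$. Let $X$ consist of the columns common to $\Phi_a$ and $\Phi_{a+1}$, and define $M$ by (S10). Then $M$ is an invertible contraction. It is $\mathcal G$-measurable, and so are $\lambda_i$, $R_i$ and $L_i^{<j}$ for $i\le k$.

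Apply Lemma 5, using the Hilbert–Schmidt norm, to
$$z_i=\lambda_i,\qquad v_i=N^{a/(2N)}MR_iL_i^{<j}\qquad(i\le k).$$
The resulting $F$, $\Lambda$ and $\psi$ are $\mathcal G$-measurable. By (S3),
$$Mx_j=F(\lambda_j)g_j .$$
Moreover,
$$\|v_i\|=\theta_i\,\|\sqrt NMR_i\|,\qquad\theta_i=N^{-j/(2N)}D(i,[j-1]\setminus\{i\}).$$
Lemma 3 gives $\mathbb E\theta_i+\mathbb E|\log\theta_i|\le C$. In particular $\mathbb Ee^\Lambda\le CN^{3/2}$, and so $\mathbb E\Lambda^2\le C\log^2N$.

Consider first the column that is removed. The vector $g_j$ is independent of $(\mathcal G,\lambda_j)$. Given these, the ratio $(1+\|F(\lambda_j)g_j\|^2)/(1+\|F(\lambda_j)\|^2)$ is a convex combination of $1$ and mean-one exponentials. By concavity, its logarithm has mean at least $-\gamma$. Thus
$$\mathbb E[\Phi_a-\Phi(X)]\ge\mathbb E\,\psi(\lambda_j)-1=\mathbb E\int\psi\kappa-1,$$
where $\kappa$ is the conditional density of $\lambda_j$ given $\mathcal G$.

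Now consider the column that is inserted. The index $i=i_{a+1}$ is independent of $T$. So $\mathbb E|\log\theta_i|\le C$, and by (S2) the sum in (S8) has bounded mean. Given $\mathcal G$, this index is uniform on $J=[k]\setminus\{i_1,\dots,i_a\}$. Hence
$$\mathbb E[\Phi_{a+1}-\Phi(X)]\le\mathbb E\log^+\|v_i\|+C\le\mathbb E\int\psi\kappa'+C,\qquad\kappa'=\mu_J*\chi_1 .$$
Subtracting,
$$\mathbb E(\Phi_{a+1}-\Phi_a)\le C+\mathbb E\int\psi\,(\kappa'-\kappa).\tag{S12}$$

**Step 3: comparing the two densities.** Put $b=(\log N)^{1/4}$ and $d=\min(a+1,k-a)$. Split $\psi$ into $\psi-\psi*\chi_b$ and $\psi*\chi_b$. We have $\|\psi-\psi*\chi_b\|_2\le b\|\nabla\psi\|_2$ and $0\le\psi\le\Lambda$. With (S7), this gives
$$\int\psi\,(\kappa'-\kappa)\le b\sqrt{2\pi k\Lambda}\,\|\kappa'-\kappa\|_2+\Lambda\,\|(\kappa'-\kappa)*\chi_b\|_1 .\tag{S13}$$

The off-diagonal entries of $T$ and the ordering are independent of the eigenvalues. So (S2) applies to $\kappa$ and gives $\|\kappa\|_2^2\le\|\kappa\|_\infty\le1/(\pi d)$. The first bound of Lemma 4, used with $\chi_1$, gives $\mathbb E\|\kappa'\|_2^2\le C/d$.

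Given $\mathcal G$, the eigenvalues $\lambda_j,\dots,\lambda_N$ are exchangeable. Hence $\kappa$ is the density of $\mathbb E[\mu_{\{j,\dots,N\}}\,|\,\mathcal G]$. Apply the second bound of Lemma 4 to $\mu_{\{j,\dots,N\}}$ with $\chi_b$, and to $\mu_J$ with $\chi_1*\chi_b$. By Jensen's inequality,
$$\mathbb E\|(\kappa'-\kappa)*\chi_b\|_1^2\le\frac{CN}{b^2d}.$$

Cauchy–Schwarz in (S13) now turns (S12) into
$$\mathbb E(\Phi_{a+1}-\Phi_a)\le C\sqrt{\frac Nd}\Big(b\sqrt{\log N}+\frac{\log N}b\Big)\le C\sqrt{\frac Nd}\,(\log N)^{3/4}.$$
Each value of $d$ occurs for at most two values of $a$, so $\sum_a\sqrt{N/d}\le4N$. Inserting this in (S11) proves (S9). ∎

## V. Small Subsystems

We complete the proof of Theorem 2(c). Here $\delta N\le k\le N/2$ and $N^\delta\le n=m=o(N)$. By (5), we must show that
$$\frac{\sum_a\log^+|\nu_a|}{\frac n2\log n}\to1\quad\text{in probability.}$$

*Lower bound.* Fix $0<\epsilon<\delta/2$ and put $r=\lfloor\epsilon N\rfloor$. By Proposition 2(b), with probability tending to one,
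$$\log\sigma_r\ge\frac{\Sigma_{2r}-\Sigma_r}r\ge\big(\tfrac12-2\epsilon\big)\log N .$$
For $W=1+P_I$, (S1) gives $\|\wedge^nW\|_{\rm HS}^2\ge\binom rn(\sigma_r/2)^{2n}$. Use unitary invariance, Lemma 1 and Markov's inequality. With probability tending to one,
$$\sum_a\log^+|\nu_a|\ge\frac12\log\binom rn+n\log\sigma_r-\log\binom Nn-Cn\ge\frac n2\log n-3\epsilon\,n\log N .$$
The last step uses $\binom rn\ge(r/n)^n$ and $\binom Nn\le(eN/n)^n$. This suffices, because $\log N\le\delta^{-1}\log n$ and $\epsilon$ is arbitrary.

*Upper bound.* The exact formula for the mean diagonal overlap [12, Eq. (2.11)] gives $\mathbb E\|L_1\|^2\le N$. By exchangeability,
$$\mathbb E\|P_I\|_{\rm HS}^2=k\,\mathbb E\|L_1\|^2+k(k-1)\,\mathbb E\,\mathrm{Tr}\,P_{\{1\}}^\dagger P_{\{2\}} .$$
At $k=N$ the left side equals $N$. Since $\|L_1\|\ge1$, the last expectation is nonpositive. Hence $\mathbb E\|P_I\|_{\rm HS}^2\le N^2$ for every $k$.

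By unitary invariance, each off-diagonal entry of $P_I$ has second moment at most $N/(N-1)$. Each diagonal entry has second moment $(\mathbb E\|P_I\|^2_{\rm HS}+k^2)/(N(N+1))\le2$. Therefore $\mathbb E\sum_a|\nu_a|^2\le\mathbb E\|P_I^A\|_{\rm HS}^2\le2n^2$.

By concavity and Markov's inequality, with probability tending to one,
$$\sum_a\log^+|\nu_a|\le\frac n2\log\Big(1+\frac1n\sum_a|\nu_a|^2\Big)\le\frac n2\log(1+n\log n).$$
This completes the proof. ∎
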